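# The Complexity of Extending and Separating Cover Inequalities for Conic Quadratic Knapsack Constraints with Generalized Upper Bounds

Claude

*Autonomous unpublished manuscript*

Chance-constrained 0–1 programs lead to conic quadratic knapsack sets with generalized upper bound (GUB) constraints. Atamtürk, Muller, and Pisinger stated that it is NP-hard to decide whether a cover inequality for such a set can be extended with one variable. We observe that a classical parametric argument decides this in polynomial time, and we prove that the hard problem is to choose which variables to add. Every 0–1 packing program is the extension problem of some already extended cover. Hence, with $q$ GUB constraints, a largest extension of such a cover is NP-hard to approximate within $q^{1-\epsilon}$, while the factor $q$ is attainable. Finding a largest extension is strongly NP-hard even for a minimal GUB cover, and separating extended cover inequalities is strongly NP-complete even without GUB constraints. For $p$ variables and fixed $q\ge4$, we solve extension and separation exactly in $O(p^{q+2})$ time and show that the Strong Exponential Time Hypothesis excludes $O(p^{q-2-\epsilon})$.

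*Key words:* programming: integer, nonlinear; cover inequalities; computational complexity

## 1. Introduction

We study the 0–1 solutions of a conic quadratic knapsack constraint together with disjoint GUB constraints. Such sets model probabilistic capacity requirements. Suppose that the items of a finite set $N$ have independent normal weights with means $a_i\ge0$ and variances $d_i\ge0$. The chosen items must fit into a capacity $b$ with a prescribed probability above $1/2$, whose standard normal quantile is $\omega>0$. If $N$ is partitioned into *GUB-sets* $Q_k$, $k\in K$, and at most one item may be chosen from each, the feasible set is

$$X=\Big\{x\in\{0,1\}^N:\ \sum_{i\in N}a_ix_i+\omega\sqrt{\sum_{i\in N}d_ix_i^2}\le b,\quad \sum_{i\in Q_k}x_i\le1\ \ \forall k\in K\Big\}.$$

Throughout, $p=|N|$, $q=|K|$, $[r]=\{1,\dots,r\}$, $z^+=\max\{z,0\}$, and $v(S)=\sum_{i\in S}v_i$. A valid inequality $x(C)\le n-1$ is an *extended cover inequality*. To *extend* it is to enlarge $C$ without losing validity.

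Cover inequalities for linear knapsacks go back to Balas (1975), Hammer et al. (1975), and Wolsey (1975). Separating their extended versions is NP-complete (Del Pia et al. 2021), but it can be done in pseudo-polynomial time (Kaparis and Letchford 2010). Atamtürk and Narayanan (2009) carry covers, extension, and lifting over to conic quadratic knapsacks, and Joung and Park (2017) give an approximate lifting method. Qian et al. (2026) describe the convex hull of the epigraph of the constraint function under GUB constraints.

The closest work is that of Atamtürk et al. (2013), who introduce extended cover inequalities for $X$ and generate them one variable at a time. Their main theoretical result, Proposition 3, states that the problem underlying a single step is NP-hard. That statement cannot be strengthened, because it is false unless P = NP. The problem is a mean-risk minimization over a matroid, and it yields to the parametric method that Ishii et al. (1981) use for spanning trees; see also Onn (2003). We give the argument and locate the error, but we claim no novelty for this method.

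Our contribution is to replace the statement by hardness results for the best extension, together with algorithms that nearly match them. Below, SETH denotes the Strong Exponential Time Hypothesis (Impagliazzo and Paturi 2001).

1. The extensions of an already extended cover can encode any 0–1 packing program. With binary-encoded coefficients, a largest extension of such a cover is NP-hard to approximate within $q^{1-\epsilon}$, and the factor $q$ is attainable. For fixed $h\ge2$, extension with $h$ variables is decidable in $O(p^{h+3})$ time but, under SETH, not in $O(p^{h-\epsilon})$ time (Propositions 5, 6, and 11).
2. Finding a largest extension of a minimal GUB cover is strongly NP-hard, whereas the linear case is polynomial. With weights on the variables, strong NP-hardness holds without GUB constraints (Propositions 7, 8, and 12).
3. For fixed $\sigma=\min\{q,2n-1\}$, an optimal extension can be found in $O(p^{\sigma+2})$ time. Under SETH, no algorithm takes $O(p^{q-2-\epsilon})$ time when $q=n\ge4$ is fixed (Propositions 7 and 10).
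4. Separation is strongly NP-complete, even without GUB constraints. It is polynomial if $q$ or the right-hand side is bounded (Proposition 13).

The paper is organized as follows. Section 2 defines covers and treats the complexity of extending them. Section 3 presents extension algorithms, and §4 deals with separation. Section 5 lists the remaining gaps.

## 2. Cover Inequalities

Let $f(S)=a(S)+\omega\sqrt{d(S)}$. A set $S\subseteq N$ is a *cover* if $f(S)>b$, and a *minimal* cover if none of its proper subsets is a cover. It is *admissible* if it has at most one element in each GUB-set. An admissible cover is a *GUB cover*.

Following Atamtürk et al. (2013), for $n\ge1$ we call $C$ an *$n$-cover* if all its admissible subsets of size $n$ are covers. Since $f$ is nondecreasing, this holds exactly when $x(C)\le n-1$ is valid for $X$. Given an $n$-cover $C$, possibly empty, and weights $c\ge0$, the extension problem is

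$$\text{EXT:}\qquad \max\{c(F):\ F\subseteq N\setminus C,\ \ C\cup F\text{ is an $n$-cover}\}.$$

Unit weights ask for a largest extension. The weights $c=x^*$ ask for an extension that is most violated by a point $x^*$. Subsets of $n$-covers are $n$-covers, so EXT also amounts to finding the best order in which to try the variables one at a time.

**Example.** Let $X$ be given by

$$4x_1+x_2+4x_3+x_4+\sqrt{9x_2^2+16x_4^2+27x_5^2}\le7,\qquad x_1+x_2\le1,\qquad x_3+x_4+x_5\le1.$$

The minimal GUB cover $C=\{1,3\}$ can be extended with any one of 2, 4, and 5. However, $f(\{2,4\})=f(\{2,5\})=7$, so adding 2 rules out both 4 and 5.

We assume that $a$, $d$, $b$, $\omega^2$, and $c$ are rational. Running times count arithmetic operations on numbers of polynomial size. No square roots are needed, because $S$ is a cover if and only if $a(S)>b$ or $\omega^2d(S)>(b-a(S))^2$. Our lower bounds hold for every $\epsilon\in(0,1)$, even if the running time is multiplied by a polynomial in the largest bit length of an input number.

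### 2.1. Extending with a Single Variable

For $\lambda>0$, let $w_\lambda(i)=a_i+\lambda d_i$. Call $\lambda$ *regular* if $w_\lambda(i)\neq w_\lambda(j)$ whenever $(a_i,d_i)\ne(a_j,d_j)$. At most $\binom p2$ values are not regular. A regular $\lambda$ orders $N$ by nondecreasing $w_\lambda$, with ties broken by index.

As $\lambda$ grows, each pair changes its relative order at most once. Passing from each order to the next by insertion sort, we obtain in $O(p^3)$ time a sequence of orders $\prec_1,\dots,\prec_T$, with $T\le\binom p2+1$, such that:

- the order of every regular $\lambda$ occurs in the sequence;
- $\prec_{t+1}$ arises from $\prec_t$ by swapping two adjacent elements;
- no pair is swapped twice.

Let $E$ meet at least $n$ GUB-sets. Scan $E$ in the order $\prec_t$, keep an element unless its GUB-set is already represented, and stop when $n$ elements have been kept. Denote the result by $G_t(E)$.

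**Proposition 1.** *Let $S$ be an admissible set of size $n$, and let $E_1,\dots,E_T\subseteq N$ all contain $S$. Then $\min_t f(G_t(E_t))\le f(S)$.*

*Proof.* For $z\ge0$ we have $\omega\sqrt z=\inf_{\lambda>0}\big(\lambda z+\omega^2/(4\lambda)\big)$, and the infimum may be restricted to regular $\lambda$. Let $\lambda$ be regular, with order $\prec_t$. The scan takes a lightest element of $E_t$ from each GUB-set and keeps the $n$ lightest of these. Therefore

$$f(G_t(E_t))\le w_\lambda(G_t(E_t))+\frac{\omega^2}{4\lambda}\le w_\lambda(S)+\frac{\omega^2}{4\lambda}.$$

Take the infimum over regular $\lambda$. □

**Proposition 2.** *Whether a set $E$ is an $n$-cover can be decided in $O(p^3)$ time. In particular, this bound applies to extension with a given variable.*

*Proof.* A set that meets fewer than $n$ GUB-sets is an $n$-cover. Otherwise, by Proposition 1, $E$ is an $n$-cover if and only if all $T$ sets $G_t(E)$ are covers. □

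**Example (Continued).** For $E=\{1,3,4,5\}$ and $n=2$, the scan returns $\{1,5\}$, then $\{1,4\}$, and then $\{1,3\}$, with changes at $\lambda=1/11$ and $\lambda=3/16$. All three are covers, so $x_1+x_3+x_4+x_5\le1$ is valid.

The problem OPT of Atamtürk et al. (2013) fixes $i^*\in Q_{k^*}$ and minimizes $f(S\cup\{i^*\})$ over admissible $S\subseteq C\setminus Q_{k^*}$ with $|S|\ge n-1$. It is polynomial as well. We may take $|S|=n-1$, and adding $w_\lambda(i^*)$ in the proof of Proposition 1 shows that one of the $T$ scans is optimal.

The error in their proof lies in the reduction from an auxiliary problem $P'$ to the minimization problem. Problem $P'$ asks for a solution whose value, plus a slack in $[0,D]$, *equals* a target. The reduction answers "yes" whenever the minimum is at most the target. But a solution whose value is more than $D$ below the target does not solve $P'$. In fact, the answer is "yes" for every instance that they build from two-partition, including the one for the numbers $1$ and $3$.

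### 2.2. Extending with Several Variables

All our reductions use the following normal form.

**Proposition 3.** *Let $n,U\ge1$ be integers, and let $\alpha_i,\delta_i$, $i\in N$, be integers of absolute value at most $U$. Set*

$$H=7nU,\qquad a_i=H-\delta_i,\qquad d_i=nH^2+2nH\delta_i+\alpha_i,\qquad \omega=1,\qquad b=2nH.$$

*Then $0<a_i\le H+U$ and $0<d_i\le n(H+U)^2$. No set of fewer than $n$ elements is a cover. A set $S$ of $n$ elements is a cover if and only if $\alpha(S)>\delta(S)^2$.*

*Proof.* The bounds on $a_i$ and $d_i$ follow from $H\ge7U$. If $|S|<n$, they give $f(S)\le(2n-1)(H+U)\le2nH$. If $|S|=n$, then $b-a(S)=nH+\delta(S)>0$ and $d(S)-(b-a(S))^2=\alpha(S)-\delta(S)^2$. □

Next we use one GUB-set to impose many linear constraints at once. Take $n$ GUB-sets $Q_0,\dots,Q_{n-1}$. The elements of $Q_0$ are called *probes*, and each probe $g$ has an integer *location* $s_g$ and an integer *capacity* $\gamma_g$. Every other element $i$ carries an affine function $\ell_i(s)=u_i+v_is$ with integer coefficients.

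**Proposition 4.** *One can compute data as in Proposition 3, bounded by a polynomial in $n$ and the absolute values of the given integers, with the following property. A set $E$ meeting all $n$ GUB-sets is an $n$-cover if and only if*

$$\sum_{k=1}^{n-1}\ \max_{i\in E\cap Q_k}\ell_i(s_g)\le\gamma_g\qquad\forall g\in E\cap Q_0. \tag{1}$$

*Proof.* Let $M=1+(n\max_i|v_i|)^2$. For a probe, put $\delta_g=Ms_g$ and $\alpha_g=M^2s_g^2+2M\gamma_g+M$. For any other element, put $\delta_i=v_i$ and $\alpha_i=-2Mu_i$. An admissible set $S$ of size $n$ consists of a probe $g$ and a set $S'$ with one element from each other GUB-set. It satisfies

$$\alpha(S)-\delta(S)^2=2M\Big(\gamma_g-\sum_{i\in S'}\ell_i(s_g)\Big)+M-v(S')^2.$$

The expression in parentheses is an integer, and $0<M-v(S')^2\le M$. Hence $S$ is a cover if and only if $\sum_{i\in S'}\ell_i(s_g)\le\gamma_g$. Maximizing over $S'\subseteq E$ gives (1). □

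We now show that cover extension contains all of 0–1 packing.

**Proposition 5.** *Given $A\in\mathbb Z_+^{r\times m}$ and $\beta\in\mathbb Z_+^r$, one can construct in polynomial time a set $X$ with $q=n=m+1$ and $p=rm+r+m$, and an $n$-cover $C$ with $N\setminus C=[m]$, such that the following holds. For every $F\subseteq[m]$ with incidence vector $y$, the set $C\cup F$ is an $n$-cover if and only if $Ay\le\beta$.*

*Proof.* Replacing $A_{tk}$ by $(m+1)A_{tk}+1$ and $\beta_t$ by $(m+1)\beta_t+m$ preserves the binary solutions. So assume that all entries of $A$ are positive, and let $R=2\max_{t,k}A_{tk}$.

For $k\in[m]$, the GUB-set $Q_k$ contains the element $k$, with $\ell_k\equiv0$, and elements $(k,t)$, $t\in[r]$, with

$$\ell_{(k,t)}(s)=-A_{tk}\big(R^{r+t}+R^{r-t}s\big).$$

For each $\tau\in[r]$ there is a probe with location $R^{2\tau}$ and capacity $2R^{r+\tau}(\beta_\tau-\sum_kA_{\tau k})$. Apply Proposition 4 and let $C=N\setminus[m]$. All numbers have polynomial bit length. We have

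$$\ell_{(k,t)}(R^{2\tau})=-A_{tk}R^{r+\tau}\big(R^{t-\tau}+R^{\tau-t}\big).$$

For $t=\tau$ this equals $-2A_{\tau k}R^{r+\tau}$. For $t\ne\tau$ it is at most $-R^{r+\tau+1}\le-2A_{\tau k}R^{r+\tau}$. So for $E=C\cup F$ and probe $\tau$, the $k$th maximum in (1) is $-2R^{r+\tau}A_{\tau k}(1-y_k)$. Thus (1) is equivalent to $Ay\le\beta$. Taking $y=0$ shows that $C$ is an $n$-cover. □

For running time lower bounds we use the following problem.

LIST COVER: Given sets $S_{kj}\subseteq[r]$ for $k\in[h]$ and $j\in[J]$, are there $j_1,\dots,j_h$ with $\bigcup_kS_{kj_k}=[r]$?

A CNF formula with $v$ variables and $r$ clauses gives an equivalent instance with $J=2^{\lceil v/h\rceil}$. As in Pătraşcu and Williams (2010), split the variables into $h$ blocks, padded to equal size, and let $S_{kj}$ consist of the clauses satisfied by the $j$th assignment to block $k$. Taking $h=v$ shows that LIST COVER is NP-hard.

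For fixed $h$, an algorithm running in time $J^{h-\epsilon}\,\mathrm{poly}(r,\log J)$ would decide satisfiability in time $2^{(1-\epsilon/h)v}\,\mathrm{poly}(r,v)$, which SETH forbids. LIST COVER is also W[2]-hard with parameter $h$, because it contains the W[2]-complete dominating set problem (Downey and Fellows 1995).

**Proposition 6.** *Consider EXT with unit weights and an arbitrary $n$-cover $C$.*

*(a) For every $\epsilon>0$, it is NP-hard to approximate EXT within $q^{1-\epsilon}$, even if $q=n=|N\setminus C|+1$.*

*(b) Deciding whether $C$ can be extended with $h$ variables is W[2]-hard with parameter $h$. For fixed $h\ge2$ it can be done in $O(p^{h+3})$ time, and under SETH it cannot be done in $O(p^{h-\epsilon})$ time.*

*Proof.* (a) Apply Proposition 5 to the constraints $y_u+y_v\le1$ for the edges $uv$ of a graph with $m$ vertices. The feasible sets $F$ are the independent sets. For every $\epsilon>0$, their maximum size is NP-hard to approximate within $m^{1-\epsilon}$ (Zuckerman 2007).

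(b) The upper bound follows from Proposition 2 by enumeration. An instance of LIST COVER is positive if and only if the system

$$\sum_{j}y_{kj}\le1\quad(k\in[h]),\qquad \sum_{(k,j):\,t\notin S_{kj}}y_{kj}\le h-1\quad(t\in[r])$$

has a binary solution with $h$ ones. Proposition 5 turns this system, in time $J\,\mathrm{poly}(h,r,\log J)$, into an instance with $p\le J\,\mathrm{poly}(h,r)$ and numbers of $\mathrm{poly}(h,r,\log J)$ bits. Both lower bounds follow. □

### 2.3. Extending a Minimal Cover

Proposition 5 uses exponentially large coefficients and a cover that has already been extended. Neither is needed for hardness of the exact problem. We instead force elements into the solution by their weights.

An *anchored instance* consists of data as in Proposition 3 with $n\ge2$, together with:

- an $n$-cover of $n\kappa$ elements, called *anchors*, where $\kappa\ge2$ and each GUB-set has at most $\kappa$ anchors;
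- nonnegative integer weights on the other elements, with total $c_0\ge1$;
- an integer target $\Theta_0\ge1$.

The instance is *positive* if some $n$-cover contains all anchors and other elements of total weight at least $\Theta_0$.

Give each anchor the weight $W=nc_0$, and let $\Theta=n\kappa W+\Theta_0$. A set that misses an anchor weighs less than $n\kappa W$. Hence

$$\text{the instance is positive}\iff\text{some $n$-cover $E$ has }c(E)\ge\Theta. \tag{2}$$

The anchors meet at least $n$ GUB-sets, so they contain a GUB cover $C$ of size $n$. It is minimal by Proposition 3, and it lies in every set $E$ with $c(E)\ge\Theta$. Solving EXT for $C$ therefore decides whether the instance is positive.

The next reduction rewards choices that stay constant along a sequence of knapsack constraints. The same mechanism appears in the multistage knapsack problem of Bampis et al. (2019).

**Proposition 7.** *EXT is strongly NP-hard, even if the weights are all one and $C$ is a minimal GUB cover with $|C|=n=q$. This case is W[2]-hard with parameter $q$. Under SETH it has no $O(p^{q-2-\epsilon})$ algorithm for any fixed $q\ge4$.*

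*Proof.* Take an instance of LIST COVER, and let $n=h+2$, $Z=hJ$, and $B=(h+1)Z$. For $k\in[h+1]$, $t\in[r]$, and $0\le j\le Z$, define

$$\psi_{kt}(j)=(h+1)j+e_{kt}(j),$$

where $e_{kt}(j)=1$ if $k\le h$, $j\in[J]$, and $t\in S_{kj}$, and $e_{kt}(j)=0$ otherwise. These functions are strictly increasing, vanish at $0$, and are at most $B+1$. Also put $\psi_{k0}=\psi_{k,r+1}\equiv0$.

The instance of LIST COVER is positive if and only if there are $j_1,\dots,j_{h+1}\in\{0,\dots,Z\}$ with

$$B+1\le\sum_{k=1}^{h+1}\psi_{kt}(j_k)\le B+h\qquad\forall t\in[r]. \tag{3}$$

Indeed, a solution of LIST COVER satisfies (3) with $j_{h+1}=Z-\sum_{k\le h}j_k$. Conversely, a sum in the range (3) is not divisible by $h+1$, so for each $t$ some $e_{kt}(j_k)$ equals one.

*Construction.* Let $\Gamma=r(B+1)$. For $k\in[h+1]$, the GUB-set $Q_k$ consists of the elements $(k,t,j)$ with $0\le t\le r$ and $0\le j\le Z$. They carry the affine functions

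$$\ell_{(k,t,j)}(s)=\Gamma\big(s^2-(s-t)(s-t-1)\big)+(t+1-s)\psi_{kt}(j)+(s-t)\psi_{k,t+1}(j).$$

For $t\in[r]$ and $B+1\le\beta\le B+h$, there is a probe $(t,\beta)$ with location $t$ and capacity $(h+1)\Gamma t^2+\beta$. Add a second copy of the probe $(r,B+h)$, and apply Proposition 4.

The anchors are the elements with $j=0$ and the probes with $\beta=B+h$. Each GUB-set has $\kappa=r+1$ of them. The other probes have weight 2. For $j\ge1$, the element $(k,t,j)$ has weight

$$\psi_{kt}(j)-\psi_{kt}(j-1)+\psi_{k,t+1}(j)-\psi_{k,t+1}(j-1).$$

The target is $\Theta_0=2r(B+h)$.

*The $n$-covers.* Let $s\in[r]$. If $s\in\{t,t+1\}$, then $\ell_{(k,t,j)}(s)=\Gamma s^2+\psi_{ks}(j)$. Otherwise $(s-t)(s-t-1)\ge2$ and the two terms involving $\psi$ sum to at most $\Gamma$, so $\ell_{(k,t,j)}(s)<\Gamma s^2$.

Let $E$ contain all anchors, and let $z_{kt}$ be the largest $j$ with $(k,t,j)\in E$. Define

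$$\Lambda_t=\sum_{k=1}^{h+1}\psi_{kt}\big(\max\{z_{k,t-1},z_{kt}\}\big),\qquad t\in[r].$$

By (1), $E$ is an $n$-cover if and only if $\Lambda_t\le\beta$ for every probe $(t,\beta)\in E$. In particular, the anchors form an $n$-cover, and we have an anchored instance.

*Equivalence.* Suppose that $E$ is an $n$-cover containing all anchors. Then $\Lambda_t\le B+h$ for all $t$. The weights of the elements $(k,t,j)$ telescope in $j$, so the non-anchors of $E$ weigh at most

$$\sum_{t=1}^r\Big(\sum_{k=1}^{h+1}\big(\psi_{kt}(z_{k,t-1})+\psi_{kt}(z_{kt})\big)+2\min\{h-1,\,B+h-\Lambda_t\}\Big).$$

The inner sum is at most $2\Lambda_t$, so the total is at most $\Theta_0$. Equality forces $z_{k,t-1}=z_{kt}$ and $\Lambda_t\ge B+1$ for all $k$ and all $t\in[r]$. The common values $j_k=z_{kt}$ then satisfy (3).

Conversely, given a solution of (3), take all elements $(k,t,j)$ with $j\le j_k$ and all probes $(t,\beta)$ with $\beta\ge\sum_k\psi_{kt}(j_k)$. This $n$-cover contains the anchors and attains $\Theta_0$.

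*Unit weights.* Replace every element $i$, including the anchors, by $c_i$ identical copies in the same GUB-set. A set of copies is an $n$-cover exactly when the set of its originals is one. Represent $C$ by one copy of each of its elements. By (2), $C$ can be extended with $\Theta-n$ variables if and only if the instance of LIST COVER is positive.

The resulting instance has $q=h+2$ and $p\le J\,\mathrm{poly}(h,r)$. Its numbers are bounded by a polynomial in $J$, $h$, and $r$, and it is built in time $J\,\mathrm{poly}(h,r,\log J)$. All three claims follow. □

If weights are allowed, GUB constraints are not needed.

**Proposition 8.** *EXT is strongly NP-hard, even if every GUB-set is a singleton and $C$ is a minimal cover with $|C|=n$.*

*Proof.* Given a set $V$ of $3m$ distinct positive integers with sum $mB$, it is strongly NP-hard to decide whether $V$ splits into $m$ triples of sum $B$ (Hulett et al. 2008). After scaling and shifting, assume that all elements of $V$ are multiples of 4 and exceed $8m$. Let $Y=\{4,8,\dots,8m\}$.

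*A system of equations.* The *left points* are $u+1,u+2,u+3$ for $u\in Y$ with $u\le4m$. The *right points* are $v-1,v-2,v-3$ for $v\in V$. Let $P$ be the set of these $12m$ points, and define the positive integers

$$\beta_s=\begin{cases}\sum_{u\in Y,\,u<s}(s-u)(B-3s)&\text{for a left point }s,\\[2pt] \sum_{v\in V,\,v>s}(v-s)(2s-8m-4)&\text{for a right point }s.\end{cases}$$

For $F\subseteq Y\times V$, let $\Phi_F(s)=\sum_{(u,v)\in F}\big((s-u)(v-s)\big)^+$.

On each of the triples of points just listed, $\Phi_F(s)-\beta_s$ is given by one polynomial of degree at most two. It vanishes on the triple only if it vanishes identically. Subtract the polynomials of neighboring triples, working inward from the leftmost and from the rightmost triple. This shows that $\Phi_F=\beta$ on $P$ if and only if, identically in $s$,

$$\sum_{v:(u,v)\in F}(v-s)=B-3s\quad(u\in Y,\ u\le4m),\qquad \sum_{u:(u,v)\in F}(s-u)=2s-8m-4\quad(v\in V).$$

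The first identities say that each $u\le4m$ has three partners with sum $B$. The second say that each $v$ has two partners with sum $8m+4$, and exactly one of these is then at most $4m$. So such an $F$ yields a partition of $V$. Conversely, given a partition, label its triples by $u=4,\dots,4m$, and pair each $v$ in triple $u$ with $u$ and with $8m+4-u$. Thus a partition exists if and only if $\Phi_F=\beta$ on $P$ for some $F$.

*Construction.* Put $\mu=6m^2$, $D=\max V$, $\beta^*=1+\max_s\beta_s$, and $n=\mu+3\mu\beta^*+3\mu^2D^2$. Apply Proposition 3 to the following elements.

- Each of the $\mu$ pairs $(u,v)\in Y\times V$ has $\delta=(u+v)/2$, $\alpha=nuv$, and weight $\sum_{s\in P}((s-u)(v-s))^+$.
- At each $s\in P$ there are $n$ anchors, with $\delta=s$ and $\alpha=ns^2+\beta_s+1$.

Let $\kappa=|P|$ and $\Theta_0=\beta(P)$. All numbers are polynomially bounded.

Define $g_i(\tau)=\tau^2-2\delta_i\tau+\alpha_i/n$. This equals $(\tau-u)(\tau-v)$ for a pair $(u,v)$, and $(\tau-s)^2+(\beta_s+1)/n$ for an anchor at $s$. If $|S|=n$, the minimum of $\sum_{i\in S}g_i(\tau)$ over $\tau\in\mathbb R$ is $(\alpha(S)-\delta(S)^2)/n$. So $S$ is a cover if and only if this sum is positive for all $\tau$.

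*The $n$-covers.* We claim that the anchors together with $F$ form an $n$-cover if and only if $\Phi_F\le\beta$ on $P$.

Suppose that $\Phi_F(s)\ge\beta_s+1$. Take the pairs of $F$ with $u<s<v$, and complete them to $n$ elements with anchors at $s$. The sum of their functions at $s$ is at most $\beta_s+1-\Phi_F(s)\le0$, so this set is not a cover.

Now suppose that $\Phi_F\le\beta$ on $P$. Let $S$ consist of $n$ elements, each an anchor or a pair of $F$, and fix $\tau$. Choose the point $s\in P$ whose anchors have the smallest value at $\tau$, and put $\eta=\tau-s$. The set $S$ has at least $n-\mu$ anchors. By convexity, each pair satisfies $g_i(\tau)\ge g_i(s)-2D|\eta|$. Hence

$$\sum_{i\in S}g_i(\tau)\ge(n-\mu)\Big(\eta^2+\frac{\beta_s+1}{n}\Big)-\beta_s-2\mu D|\eta|\ge1-\frac{\mu\beta^*}{n}-\frac{\mu^2D^2}{n-\mu}\ge\frac13.$$

This proves the claim.

Taking $F=\varnothing$ shows that the instance is anchored. Since $F$ weighs $\sum_{s\in P}\Phi_F(s)$, the instance is positive if and only if $\Phi_F=\beta$ on $P$ for some $F$. □

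## 3. Algorithms for Extending Cover Inequalities

We may give every element of $C$ the weight $1+c(N\setminus C)$. Every $n$-cover of maximum weight then contains $C$, so an exact algorithm only needs to find such a set.

Among sets that meet fewer than $n$ GUB-sets, the union of the $n-1$ heaviest GUB-sets is best. If $n>q$, then $N$ is an $n$-cover, and if $n=1$, the set $\{i:f(\{i\})>b\}$ is optimal. We therefore assume that $2\le n\le q$.

### 3.1. Optimal Extension

The algorithm is a dynamic program along the orders $\prec_1,\dots,\prec_T$. It draws on dynamic programs for convex polygons (Eppstein et al. 1992) and on the description of the low levels of a line arrangement by concave chains (Dey 1998).

The difficulty is that an element may enter and leave $G_t(E)$ many times, while its weight must be counted once. We show that it suffices to remember $2n-1$ elements.

Write $j\prec_t^+i$ if $j\prec_\tau i$ for all $\tau\ge t$, and $j\prec_t^-i$ if $j\prec_\tau i$ for all $\tau\le t$. Both relations are transitive. Since no pair is swapped twice, $j\prec_ti$ implies at least one of them. Moreover, if the step from $t$ to $t+1$ swaps $u\prec_tv$, then

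$$u\prec_t^-v\qquad\text{and}\qquad v\prec_{t+1}^+u. \tag{4}$$

We build an acyclic network. Its *nodes* are the pairs $(t,A)$ such that $A$ is admissible, $n\le|A|\le2n-1$, and $G_t(A)$ is a cover. Suppose that step $t$ swaps $u\prec_tv$. There is an arc from $(t,A)$ to $(t+1,A)$ whenever both are nodes. If $u\in A$ and $v\notin A$, there is also an *exchange* arc from $(t,A)$ to $(t+1,(A\setminus\{u\})\cup\{v\})$, provided that both are nodes and one of the following holds:

- $u$ and $v$ lie in the same GUB-set (an *internal* exchange);
- $u$ and $v$ lie in different GUB-sets, $|A|=2n-1$, and $u$ is the last element of $A$ in $\prec_t$ (an *external* exchange).

By a *path* we mean a directed path $(1,A_1),\dots,(T,A_T)$. An element $i\in N$ is *lost* at a node $(t,A)$ if all of the following hold:

1. no element $j\in A$ in the GUB-set of $i$ satisfies $j\preceq_ti$;
2. fewer than $n$ elements $j\in A$ satisfy $j\prec_t^+i$;
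3. fewer than $n$ elements $j\in A$ satisfy $j\prec_t^-i$.

By condition 1, an element of $A$ is not lost at $(t,A)$.

**Proposition 9.** *Along any path, the indices $t$ at which a given element $i$ is lost form an interval, possibly empty.*

*Proof.* The count in condition 2 is nondecreasing along the path. Indeed, $j\prec_t^+i$ implies $j\prec_{t+1}^+i$, and if an element $u\prec_t^+i$ is exchanged for $v$, then $v\prec_{t+1}^+i$ by (4).

Likewise, the count in condition 3 is nonincreasing. Here $j\prec_{t+1}^-i$ implies $j\prec_t^-i$, and if the entering element satisfies $v\prec_{t+1}^-i$, then the leaving element satisfies $u\prec_t^-i$ by (4).

Conditions 2 and 3 therefore hold together on an interval $I$. For $t\in I$, at most $2n-2$ elements of $A_t$ precede $i$. Consequently:

$$\text{if $t\in I$ and step $t$ removes an element $u\prec_ti$, then the exchange is internal.} \tag{5}$$

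Suppose that $i$ is lost at $t$ and at some $t'>t+1$, but not at $t+1$. Then $t,\dots,t'$ all lie in $I$. So some $j\in A_{t+1}$ in the GUB-set of $i$ satisfies $j\preceq_{t+1}i$.

Assume first that $j\notin A_t$, so that $j$ replaces some $u$ at step $t$. If $j=i$, then $u\prec_ti$. If $j\neq i$, then $i$ is not involved in the swap, because $i\notin A_t$, and so $u\prec_tj\prec_ti$. In both cases (5) shows that $u$ lies in the GUB-set of $i$. This contradicts condition 1 at $t$.

Hence $j\in A_t$. Condition 1 at $t$ gives $i\prec_tj$, so step $t$ swaps $i$ and $j$, and $j\prec_{t+1}^+i$. We claim that for each $\tau=t+1,\dots,t'$, the set $A_\tau$ has an element $j_\tau\prec_\tau^+i$ in the GUB-set of $i$. If $j_\tau$ stays at step $\tau$, it serves again. If it is removed, the exchange is internal by (5), and its replacement serves by (4). For $\tau=t'$, the claim contradicts condition 1. □

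Give a node $(1,A)$ a starting cost equal to the weight of the elements lost there. Give an arc the weight of the elements lost at its head but not at its tail. By Proposition 9, the cost of a path is exactly the weight of the set of elements lost somewhere on it.

**Algorithm 1** (Maximum-weight $n$-cover)

1. Compute the orders $\prec_1,\dots,\prec_T$.
2. Find a path of minimum cost, and let $E$ consist of the elements never lost on it. If there is no path, let $E=\varnothing$.
3. Return the heavier of $E$ and the union of the $n-1$ heaviest GUB-sets.

**Proposition 10.** *Algorithm 1 solves EXT. For fixed $\sigma=\min\{q,2n-1\}$, it runs in $O(p^{\sigma+2})$ time.*

*Proof.* We first show that the set $E$ of elements never lost on a path is an $n$-cover. Fix $t$. Each $i\in E\setminus A_t$ is preceded in $\prec_t$ by an element of $A_t$ from its own GUB-set, or by $n$ elements of $A_t$. Since $A_t$ is admissible, the scan of $E\cup A_t$ keeps exactly the first $n$ elements of $A_t$. Thus $G_t(E\cup A_t)=G_t(A_t)$ is a cover. Proposition 1 with $E_t=E\cup A_t$ now shows that every admissible subset of $E$ of size $n$ is a cover.

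Conversely, let $E$ be an $n$-cover that meets at least $n$ GUB-sets. We construct a path on which no element of $E$ is lost. Call the first element of $E\cap Q_k$ in $\prec_t$ a *leader*. Let $A_t$ consist of the first $2n-1$ leaders, or of all leaders if there are fewer. Then $(t,A_t)$ is a node.

A swap of adjacent elements $u\prec_tv$ changes $A_t$ in only two cases. Either $v$ replaces $u\in A_t$ as the leader of their common GUB-set, or $u$ and $v$ are the leaders in positions $2n-1$ and $2n$. These are an internal and an external exchange, respectively. So the nodes $(t,A_t)$ form a path.

Now let $i\in E$. If the leader of its GUB-set belongs to $A_t$, then condition 1 fails. Otherwise $2n-1$ elements of $A_t$ precede $i$, and condition 2 or condition 3 fails. Hence $i$ is never lost. Together with the formula for the cost of a path, this proves correctness.

For the running time, keep a distance label for each of the $O(p^\sigma)$ sets $A$. Initialization takes $O(p^{\sigma+1})$ time. Note that $j\prec_t^+i$ holds if and only if $j\prec_ti$ and $j\prec_Ti$, and that $j\prec_t^-i$ holds if and only if $j\prec_ti$ and $j\prec_1i$.

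If $A$ contains neither element swapped at step $t$, then $G_t(A)$ and the set of lost elements do not change, and no exchange arc of this step involves $A$. The label of $A$ needs no update. So each of the $O(p^2)$ steps examines $O(p^{\sigma-1})$ arcs, each in $O(p)$ time. □

By Proposition 7, under SETH the exponent $q+2$ is within an additive 4 of the best possible.

### 3.2. Approximate Extension

A simple rule nearly matches the bound of Proposition 6(a).

**Proposition 11.** *EXT can be approximated within the factor $q$ in $O(p^4)$ time.*

*Proof.* Using Proposition 2, compute for each $k$ the set $F_k$ of all $i\in Q_k\setminus C$ such that $C\cup\{i\}$ is an $n$-cover. An admissible set has at most one element of $F_k$, so $C\cup F_k$ is an $n$-cover. Every feasible $F$ lies in $\bigcup_kF_k$. Hence the heaviest $F_k$ has at least $1/q$ of the optimal weight. □

### 3.3. The Linear Case

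The hardness in Propositions 7 and 8 is due to the square root.

**Proposition 12.** *If $d=0$ and $c$ is integral, then EXT can be solved in time polynomial in $p$ and $c(N)$.*

*Proof.* Some $n$-cover of maximum weight has the form $\bigcup_k\{i\in Q_k:a_i\ge m_k\}$, with $m_k\in\{a_i:i\in Q_k\}\cup\{\infty\}$. Sets with fewer than $n$ finite thresholds were dealt with at the start of this section. Any other such set is an $n$-cover if and only if the sum of its $n$ smallest thresholds exceeds $b$. That sum equals

$$\max_{\theta\in\{a_i\,:\,i\in N\}}\Big(n\theta-\sum_k(\theta-m_k)^+\Big).$$

For each of the at most $p$ values of $\theta$, maximize the weight subject to $\sum_k(\theta-m_k)^+<n\theta-b$. This is a multiple-choice knapsack problem, and dynamic programming over the total weight solves it within the stated time. □

## 4. Separation for Cover Inequalities

Let $x^*\in[0,1]^N$ be a rational point that satisfies the conic quadratic constraint and the GUB constraints. The separation problem asks whether there are an integer $n\ge1$ and an $n$-cover $E$ with $x^*(E)>n-1$.

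**Proposition 13.** *(a) The separation problem is strongly NP-complete, even if every GUB-set is a singleton.*

*(b) For fixed $n$, a most violated $n$-cover inequality can be found in $O(p^{2n+1})$ time.*

*(c) For fixed $q\ge4$, the separation problem can be solved in $O(p^{q+2})$ time, and under SETH it cannot be solved in $O(p^{q-2-\epsilon})$ time.*

*Proof.* Membership in NP follows from Proposition 2. The upper bounds follow from Proposition 10 with $C=\varnothing$ and $c=x^*$. In (c), only $n\le q$ matters, because $x^*(N)\le q$.

For the lower bounds, take an anchored instance and put

$$x^*=\frac{n-1}{\Theta-1}\,c.$$

Since $\Theta-1\ge n\kappa W$ and $c_0=W/n$, we have

$$x_i^*\le\frac1\kappa\le\frac12,\qquad x^*(Q_k)\le\frac{(n-1)(\kappa+1/n)}{n\kappa}<1,\qquad x^*(N)\le\frac{(n-1)(n\kappa+1/n)}{n\kappa}<n.$$

The bounds of Proposition 3 and $H+U\le8H/7$ then give

$$\sum_ia_ix_i^*+\sqrt{\sum_id_i(x_i^*)^2}\le\Big(1+\frac1{\sqrt2}\Big)n(H+U)<2nH=b.$$

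So $x^*$ is a valid input.

Let $E$ be an $n'$-cover. If $n'>n$, then $x^*(E)<n\le n'-1$. If $n'<n$, then no set of size $n'$ is a cover, so $E$ meets fewer than $n'$ GUB-sets and $x^*(E)\le n'-1$. If $n'=n$, the inequality is violated exactly when $c(E)\ge\Theta$, because $c$ is integral.

By (2), a violated inequality exists if and only if the anchored instance is positive. The instances of Proposition 8 prove (a), since the numerators and denominators of $x^*$ are polynomially bounded. The instances of Proposition 7, taken before the elements are copied, prove the lower bound in (c). □

## 5. Conclusion

Testing whether one variable extends a cover of a conic quadratic knapsack with GUB constraints is a polynomial problem. Choosing the best set of variables is strongly NP-hard already for a minimal GUB cover, and for a general $n$-cover it contains all of 0–1 packing. Exact extension and separation become polynomial when the right-hand side or the number of GUB constraints is bounded.

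Three questions remain open. First, our inapproximability result needs a cover that has already been extended, and we do not know whether minimal covers admit an approximation scheme. Second, our hardness proof without GUB constraints uses weights, which leaves the unit-weight case open. Third, for fixed $n\ge4$ and unbounded $q$, the best exponent under SETH is only known to lie between $n-2$ and $2n+1$.
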